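# Complete Decoupling of Planar Markov Decision Problems without Weak Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

A region of a Markov decision problem (MDP) is completely decoupled if it can be solved once, before the values of its exits are known. Existing guarantees require a number of cached policies that is exponential in the number of exits. This paper removes the exponential for discounted regions with planar transition graphs. Every such region has a cache of policies, and a set of interior checkpoints at which the agent may switch among them, that together are $\epsilon$-optimal for all exit values in $[0,1]$. Both have size polynomial in the number of boundary states, the maximum degree, the logarithm of the number of actions, the horizon $1/(1-\beta)$ and $1/\epsilon$. The bound does not depend on the number of states or on the rewards, and the construction takes polynomial time. Without planarity, any summary of a region can require exponentially many bits, even at degree three. A second construction eliminates the deep interior of a region with a cache whose size is independent of the horizon. It assumes that rewards are bounded, that the surrounding transition model is known, and that random slips can be corrected in bounded expected time.

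## 1 Introduction

A standard way to attack a large MDP is to cut it into regions and coordinate them through a smaller problem on their boundaries (Forestier & Varaiya, 1978; Dean & Lin, 1995). Parr (1998) and Hauskrecht et al. (1998) proposed solving each region ahead of time for all values that its exits might take. The resulting *policy cache* can be built independently of the other regions and reused when they change.

The obstacle is the number of exits, which Parr calls the *fan-out*. A grid over the exit values has exponential size. Parr's adaptive algorithms can do far better on particular regions, but they carry no polynomial bound on the cache, and he identifies the restriction to weakly coupled problems as a limitation of the approach. Recent compositional methods store approximate Pareto curves (Watanabe et al., 2024a, 2024b), and the first of these papers leaves scaling to many exits as future work. No earlier guarantee for a general topological class of regions appears to be both polynomial in the fan-out and independent of the size of the region.

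This paper shows that planarity can take the place of weak coupling. A planar region can be divided into patches by polynomially many checkpoints. Within one patch, every vector of exit values has nearly the same effect as some member of a simple three-parameter family. The policies for that family form the cache. Different patches may use different members, and a high-level problem on the checkpoints makes the selection.

In the language of graph algorithms, the high-level problem is a *vertex sparsifier*: a small object that behaves like a large one when viewed from its boundary. Planar sparsifiers are known for electrical networks (Curtis et al., 1998) and for distances (Chang et al., 2022). In those settings a matrix already describes the boundary behavior. A region of an MDP combines chance with choice, so its behavior is a convex function of all the exit values. Theorem 2 shows that in general such a function has no short description.

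The difficult planar regions are those in which very many states lie within one horizon of the boundary, as happens with branching corridors, nested substructures and meshes of varying resolution. On a uniform lattice only polynomially many states lie within that distance, and a bound polynomial in the horizon follows from truncation. For lattices the issue is a long horizon, and Section 6 treats it separately.

The main proof draws on several classical ideas. Replacing a bounded function by a zero-one function with few switches and the same moments is the method of Markov and Krein (see Karlin & Studden, 1966). Section 4.2 develops a version of it for nonlinear Bellman equations. The link between minors of hitting probabilities and loop-erased walks is due to Fomin (2001). The passage from packing to covering in a tree decomposition follows Robertson and Seymour (1986).

## 2 Markov Decision Problems

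An MDP has finitely many states, at most $A$ actions per state, a transition model $T$, real rewards $R$ and a discount factor $0<\beta<1$. The *horizon* is $H=1/(1-\beta)$.

A *region* is a set of states $G$. Following Parr (1998), its *out-space* $O$ consists of the outside states that can be reached from $G$ in one step. These will also be called *exits*. Its *in-space* $I\subseteq G$ consists of the states at which it can be entered, including any designated starting states. Let $d=|I|+|O|$.

For $v\in[0,1]^O$, let $V_v$ be the function that equals $v$ on $O$ and satisfies

$$V_v(s)=\max_a\Big[R(s,a)+\beta\sum_{s'}T(s,a,s')V_v(s')\Big]\qquad(s\in G).$$

Other bounded ranges of exit values reduce to $[0,1]$ by scaling and by moving offsets into the rewards.

The *transition graph* of the region is the undirected graph on $G\cup O$ that joins $s\in G$ to $s'\ne s$ whenever some action can move $s$ to $s'$. Distances and connectivity refer to this graph, and $\Delta$ is its maximum degree. The region is *planar* if this graph is planar. The entrances and exits may lie anywhere in the drawing.

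One elementary fact is used repeatedly. If terminal values change by at most $x$, then the optimal value of a state at distance $k$ from the changed terminals changes by at most $\beta^k x$.

## 3 Caches with Checkpoints

Planarity does not help if one cached policy must be chosen at the entrance and kept until the exit. Consider a binary tree of fair coins with $k$ leaves, each of which offers a choice between two exits of its own. Give value 1 to a random exit in each pair and 0 to the other. A fixed policy chooses correctly at more than $3k/4$ leaves with probability at most $e^{-k/8}$, so an accurate cache must be exponentially large. If the agent may reconsider at the leaves, two policies suffice.

Accordingly, let $K$ be a set of *checkpoints* with $I\subseteq K\subseteq G$, and let $\Pi$ be a cache of stationary deterministic policies. A *macro-action* at $s\in K$ takes one primitive action and then follows a member of $\Pi$. It ends at the first time $\rho\ge1$ at which the agent is in $K\cup O$. Its *loss* under $v$ is

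$$V_v(s)-E\Big[\sum_{t<\rho}\beta^tR_t+\beta^\rho V_v(s_\rho)\Big],$$

where the last term is zero if $\rho=\infty$.

The macro-actions define a *high-level problem* with $|K|$ states and at most $A|\Pi|$ actions per state. Its rewards and discounted transition probabilities are found by solving linear equations. They do not depend on $v$, and once they are known the region itself is no longer needed for planning.

**Theorem 1** *For every planar region and every $0<\epsilon\le1$, there are checkpoints $K$ and a cache $\Pi$ with*

$$|K|,\ |\Pi|\ \le\ \mathrm{poly}(d,\Delta,\log 2A,H,1/\epsilon)$$

*such that, for every $v\in[0,1]^O$, every checkpoint has a macro-action of loss at most $\epsilon/H$. For rational data, they can be constructed in time polynomial in $H$, $1/\epsilon$ and the description length of the region.*

Each macro-action is discounted by at least one step, so the accumulated loss is at most $\sum_k\beta^k\epsilon/H=\epsilon$. The high-level problem therefore reproduces $V_v$ on $K$ within $\epsilon$. The same argument applies to many regions at once.

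**Corollary 1** *Suppose an MDP is partitioned into planar regions, and the optimal values of their exits lie in $[0,1]$. Apply Theorem 1 to each region separately. Solving the union of the high-level problems gives a policy that is within $\epsilon$ of optimal from every checkpoint.*

**Proof:** An exit of one region is an entrance of another, and hence a checkpoint. On each region the optimal value function $V^*$ equals $V_v$ for $v=V^*|_O$. Choose at every checkpoint a macro-action of loss at most $\epsilon/H$ for this $v$, and sum the discounted losses. ∎

The whole MDP need not be planar, and the error does not grow with the number of regions. Some restriction on the individual regions is unavoidable, however, whatever form their summaries take.

**Theorem 2** *For every sufficiently large power of two $k$, there is a family of regions with one entrance, $k$ exits, $\Delta\le3$, $A=2$, zero rewards and $H=O(k)$ with the following property. Any encoding from which the value of the entrance can be recovered with error less than $1/12$, for all $v\in[0,1]^k$, uses $2^{\Omega(k)}$ bits for some member. In particular, some member requires $|K||\Pi|\ge2^{\Omega(k)}$ for error $1/20$.*

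**Proof:** Two random $k/2$-element sets of exits share more than $k/3$ elements with probability $2^{-\Omega(k)}$. Hence there are $N=2^{\Omega(k)}$ such sets $B_1,\ldots,B_N$ with pairwise intersections of size at most $k/3$. Take $N$ to be a power of two.

Define a region for each $Y\subseteq\{1,\ldots,N\}$. The entrance is the root of a complete binary tree of decisions with $N$ leaves. If $i\notin Y$, leaf $i$ loops forever. If $i\in Y$, it starts a complete tree of fair coins that selects a uniform element of $B_i$. The routes to each exit are merged through a complete binary tree of depth $\log_2N$. All routes to exits have the same length $\ell=O(k)$. Set $H=2\ell$, so that $\beta^\ell\ge1/2$.

Let $v$ be the indicator of $B_i$. The entrance has value $\beta^\ell$ if $i\in Y$, and at most $\frac23\beta^\ell$ otherwise. The gap is at least $1/6$, so the encoding determines $Y$. This proves the first claim.

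The coefficients of a high-level problem can be rounded down to $O(\log(k|K|))$ bits each while changing its values by less than $1/30$. This gives an encoding of size polynomial in $k|K||\Pi|$, and the second claim follows. ∎

The next two sections prove Theorem 1.

## 4 Exits on a Single Face

This section considers a planar region with exits $1,\ldots,m$ that have degree one and occur in this cyclic order on a common face. Their values form a vector $u\in[0,1]^m$, and the optimal value function is written $W_u$. Transition probabilities may sum to less than one, with the missing probability ending the process.

### 4.1 Smoothing

Fix $0<\tau\le1$. Let $U_u$ solve the Bellman equation with $\max_a q_a$ replaced by $\tau\ln\sum_ae^{q_a/\tau}$. The modified operator is still a $\beta$-contraction, and

$$0\le U_u-W_u\le H\tau\ln A.\tag{1}$$

By the implicit function theorem, $U_u$ is smooth in $u$. Its Jacobian, with one row per state and one column per exit, is

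$$J(u)=(\mathrm{Id}-\beta P)^{-1}\beta P_O .$$

Here $P$ and $P_O$ contain the state-to-state and state-to-exit probabilities of the policy that chooses $a$ with probability proportional to $e^{q_a/\tau}$. The rows of $J$ are nonnegative and sum to at most one.

Unmarked norms are maximum norms for vectors and maximum absolute row sums for matrices. Changing $u$ by $x$ in norm changes each $q_a$ by at most $x$, and each action distribution by at most $2x/\tau$ in $\ell_1$. Subtracting the equations $J=\beta PJ+\beta P_O$ at two points gives

$$\|J(u)-J(u')\|\le\Lambda\|u-u'\|,\qquad\Lambda=2H/\tau.\tag{2}$$

For a set of states $X$, let $\mu(X,u)$ be the largest absolute value of a $3\times3$ minor of $J(u)$ with rows in $X$, or zero if there is none. Determinants are multilinear, so each such minor is $3\Lambda$-Lipschitz in $u$.

**Lemma 1** *If $\mu(X,u)\le\sigma^3$, where $\sigma>0$, then there is a set $X_0\subseteq X$ of at most two states such that every row of $J(u)$ indexed by $X$ is within $\sigma$, entry by entry, of a linear combination of the rows indexed by $X_0$.*

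**Proof:** Let $\mu_r$ be the largest absolute $r\times r$ minor with rows in $X$, and put $\mu_0=1$. Take the least $r\in\{0,1,2\}$ with $\mu_{r+1}\le\sigma^{r+1}$. Then $\mu_r\ge\sigma^r$. Eliminate using an $r\times r$ submatrix that attains $\mu_r$. Each entry of the Schur complement is, up to sign, an $(r+1)\times(r+1)$ minor divided by $\mu_r$. ∎

### 4.2 Simplifying the Exit Values

The first use of planarity limits the sign patterns that a few rows of $J$ can produce.

**Lemma 2** *For any $u$, any set $X_0$ of at most $r$ states, and any exits $j_1\le\cdots\le j_{2r}$, there are weights $\lambda_i\ge0$ with sum one such that*

$$\sum_{i=1}^{2r}(-1)^i\lambda_iJ(u)[s,j_i]=0\qquad\text{for all }s\in X_0 .$$

**Proof:** Suppose not. A separating hyperplane gives a vector $y$, supported on $X_0$, with $(-1)^i(y^\top J)_{j_i}>0$ for every $i$. In particular, the exits $j_i$ are distinct.

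Let $z$ solve $z=y+\beta P^\top z$. Then $y^\top J=\beta z^\top P_O$, so exit $j_i$ is adjacent to a state at which $z$ has sign $(-1)^i$.

Let $B$ be a connected component of $\{z>0\}$. Every state outside $B$ that can move into $B$ has $z\le0$. Summing the equation for $z$ over $B$ gives

$$\sum_Bz\le\sum_By+\beta\sum_Bz .$$

Thus $\sum_By>0$, and $B$ meets $X_0$. The same holds for the components of $\{z<0\}$. There are therefore at most $r$ components of the two kinds together.

Label each $j_i$ by its adjacent component. This is a sequence of length $2r$, over at most $r$ symbols, in which neighbors differ. Every such sequence has a subsequence $a,b,a,b$ with $a\ne b$ (Davenport & Schinzel, 1965). The components $a$ and $b$ then provide disjoint paths between alternating pairs of exits on one face, which is impossible in the plane. ∎

Describe exit values by a zero-one step function on $[0,m]$, taking $u_j$ to be its integral over $[j-1,j]$. The function is determined by its initial value and its switch points. Let $\mathcal U_k$ be the compact set of vectors obtained with at most $k$ switch points. Then $\mathcal U_{2m}$ is the whole cube, while $\mathcal U_3$ has only three continuous parameters. Moving one switch point by $t$ changes $u$ by at most $t$ in $\ell_1$.

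**Lemma 3** *(a) For any three states and any $u$, there is a $u'\in\mathcal U_5$ such that $U_{u'}=U_u$ at those states.*

*(b) Suppose $\mu(X,u)\le\sigma^3$ for all $u\in\mathcal U_k$. Then for every $u\in\mathcal U_k$ there is a $u'\in\mathcal U_3$ such that $|U_u-U_{u'}|\le km\sigma$ throughout $X$.*

**Proof:** The switch points are slid to the right until they cancel. Use $r=3$ and $k=2m$ for (a), and $r=2$ for (b). Fix a step size $\eta>0$ and repeat the following.

1. Delete coincident pairs of switch points, and delete any point at $m$. Stop if fewer than $2r$ points remain.
2. Let $x_1<\cdots<x_{2r}$ be the first $2r$ points, and define $j_i$ by $x_i\in[j_i-1,j_i)$.
3. Obtain $\lambda$ from Lemma 2 at the current $u$. For (a), $X_0$ is the given triple. For (b), it is the set supplied by Lemma 1.
4. Move each $x_i$ to the right by $t\lambda_i$. Take $t=\eta$, unless some point reaches the next switch point or the next integer sooner, in which case end the step at that moment.

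A step adds $t$ to the sum of the positions, so the step lengths total at most $km$. A step shorter than $\eta$ either causes a deletion or brings a point to a new integer. The procedure therefore terminates, with at most $2r-1$ switch points.

Consecutive switches have opposite directions, so a step changes $u$ by $\pm t\sum_i(-1)^i\lambda_ie_{j_i}$, where $e_j$ is the $j$th unit vector. In (a), the first-order change of $U$ at the three states is zero. In (b), it is at most $t\sigma$ on $X$, by Lemma 1. By (2), the remainder is at most $\Lambda t^2$.

The total change is thus at most $km\Lambda\eta$ in (a), and at most $km(\sigma+\Lambda\eta)$ in (b). Let $\eta$ tend to zero and use the compactness of $\mathcal U_{2r-1}$. ∎

Part (b) makes no reference to the size of $X$. If the minors on $X$ are always small, then one three-parameter family of exit values serves every state of $X$ simultaneously.

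### 4.3 A Finite Test

The hypothesis of Lemma 3(b) seems to require a search of an $m$-dimensional cube. In fact, five dimensions are enough.

**Lemma 4** *There is an absolute constant $c\ge1$ with the following property. For $0<\theta\le1$, put $\sigma=(\theta/(cm\Lambda))^8$. If $\mu(X,u)\le\sigma^3$ for all $u\in\mathcal U_5$, then $\mu(X,u)<\theta$ for all $u\in[0,1]^m$.*

**Proof:** Suppose three states of $X$ and three exits give a submatrix $B$ of $J(u_0)$ with $|\det B|\ge\theta$. Let $\Phi(u)\in\mathbb R^3$ be the values of $U_u$ at these states. The proof bounds the volume of $\Phi([0,1]^m)$ in two ways.

For a lower bound, vary the three exit values over a cube of side $\theta/(24\Lambda)$ that contains their values at $u_0$ and lies in $[0,1]^3$. The cofactors of $B$ are at most one in absolute value, so $\|B^{-1}\|\le3/\theta$. By (2), the corresponding submatrix $B'$ anywhere in this cube satisfies $\|B^{-1}(B'-B)\|\le1/8$ and $|\det B'|\ge\theta/2$. Hence $\Phi$ is injective on the cube, and the image has volume at least

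$$\frac\theta2\Big(\frac{\theta}{24\Lambda}\Big)^3.\tag{3}$$

For an upper bound, Lemma 3(a) shows that the whole image equals $\Phi(\mathcal U_5)$. By Lemma 3(b), this lies within $5m\sigma$ of $\Phi(\mathcal U_3)$.

Put $\eta=\sqrt\sigma$, so that $m\eta\le1$. Divide $\mathcal U_3$ into $O((m/\eta)^3)$ classes according to the initial value and the switch points rounded to multiples of $\eta$. Two vectors in one class differ by at most $3\eta$ in $\ell_1$. Expand $\Phi$ about one member of a class and apply Lemma 1 there. The image of the class has diameter $O(\eta)$ and lies within $3\eta\sigma+9\Lambda\eta^2$ of a plane.

After enlargement by $5m\sigma$, this image still has diameter $O(\eta)$, and it has thickness $O(m\Lambda\eta^2)$. The total volume is therefore

$$O\big((m/\eta)^3\cdot\eta^2\cdot m\Lambda\eta^2\big)=O(m^4\Lambda\eta)=O\big(\theta^4/(c^4\Lambda^3)\big).$$

The implied constant is absolute, so this contradicts (3) when $c$ is large enough. ∎

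### 4.4 Few Disjoint Sets Fail the Test

The second use of planarity shows that large minors cannot occur in many separate places.

**Lemma 5** *Fix $u$ and $0<\gamma\le1$, and let $\ell=\lceil H\ln(6/\gamma)\rceil$. A family of disjoint connected sets $X$, each with $\mu(X,u)\ge\gamma$, has at most $4m^3(6\ell+1)/\gamma$ members.*

**Proof:** Let each state independently draw a successor, using the probabilities $\beta P$ and $\beta P_O$ and stopping with the remaining probability. Condition on the event that these choices contain no cycle, counting self-loops as cycles. The result is a random forest. Let $\hat J[s,j]$ indicate that the path from $s$ ends at exit $j$. For any three states $S$ and three exits $Y$,

$$\det J[S,Y]=E\big[\det\hat J[S,Y]\big].\tag{4}$$

To see this, note that Cramer's rule expresses $\det(\mathrm{Id}-\beta P)\det J[S,Y]$ as a signed maximal minor of the matrix $(\mathrm{Id}-\beta P\mid\beta P_O)$. Each row of this matrix is the expectation of the row obtained from the corresponding successor, before conditioning. By independence and multilinearity, every maximal minor is the expectation of its random counterpart.

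If the successors contain a cycle, the rows on that cycle sum to zero, and all the maximal minors vanish. Otherwise, the determinant of the left block is one, and the minor in question is $\det\hat J[S,Y]$. Thus $\det(\mathrm{Id}-\beta P)$ is the probability of having no cycle, and (4) follows.

By Wilson's (1996) theorem, the forest path from a given state is distributed as the loop erasure of the stopped Markov chain from that state. It has more than $\ell$ edges with probability at most $\beta^\ell\le\gamma/6$.

Fix $Y$, and suppose that $t$ members of the family have a minor of absolute value at least $\gamma$ in the columns $Y$. Choose three witnessing states in each. Call a member *good* if its three forest paths have at most $\ell$ edges each and end at the three different exits of $Y$. The determinant of $\hat J[S,Y]$ is $\pm1$ if the paths end at those three exits, and zero otherwise. By (4), each member is good with probability at least $\gamma/2$. Fix a forest with at least $t\gamma/2$ good members.

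The three paths of a good member meet at most $3\ell$ other members. Join two good members if a path of either meets the other. Every subgraph of this conflict graph has average degree at most $6\ell$, so it can be colored with $6\ell+1$ colors.

If there were more than $2(6\ell+1)$ good members, three of them would be free of conflicts with one another. From each of their nine paths, keep the part after its last visit to its own member. For each exit of $Y$, the three parts ending there form a connected set. These three sets are disjoint because they lie in different trees of the forest. Each avoids the three members and is adjacent to all of them. This is a $K_{3,3}$ minor, which a planar graph cannot contain.

Hence $t\gamma/2\le2(6\ell+1)$. Summing over the at most $m^3$ choices of $Y$ completes the proof. ∎

The results of this section combine as follows.

**Lemma 6** *For $0<\delta\le1$, there are a set $\mathcal D\subseteq\mathcal U_3$ of $O((m/\delta)^3)$ vectors and a property of sets of states, called being rich, such that:*

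1. *If $X$ is not rich, then for every $u\in[0,1]^m$ there is a $u'\in\mathcal D$ with $|W_u-W_{u'}|\le3\delta$ throughout $X$.*
2. *Any family of disjoint connected rich sets has at most $\mathrm{poly}(m,H,\log2A,1/\delta)$ members.*
3. *Supersets of rich sets are rich, and richness can be tested in time polynomial in $H$, $1/\delta$ and the description length.*

**Proof:** Choose a rational $\tau$ between one quarter and one half of $\delta/(H\ln2A)$. Put $\theta=(\delta/(2m^2))^3$, take $\sigma$ from Lemma 4, and let $\gamma=\sigma^3/6$.

By rounding switch points, form a $\delta$-net $\mathcal D$ of $\mathcal U_3$ and a $(\gamma/\Lambda)$-net $\mathcal N$ of $\mathcal U_5$. The second net has $O((m\Lambda/\gamma)^5)$ points. At each of them, compute all $3\times3$ minors of $J$ to within $\gamma$. This takes polynomial time, using value iteration for $U$ and linear algebra for $J$. Call $X$ rich if some computed minor with rows in $X$ has absolute value at least $2\gamma$. Property 3 is immediate.

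A rich set has $\mu(X,u)\ge\gamma$ for some $u\in\mathcal N$. Applying Lemma 5 at each point of $\mathcal N$ gives property 2.

If $X$ is not rich, then $\mu(X,\cdot)\le3\gamma$ on $\mathcal N$, and hence $\mu(X,\cdot)\le6\gamma=\sigma^3$ on $\mathcal U_5$. By Lemma 4, $\mu(X,\cdot)<\theta$ on the whole cube. Lemma 3(b), with $k=2m$, now replaces any $u$ by a member of $\mathcal U_3$ while changing $U$ on $X$ by at most $2m^2\theta^{1/3}=\delta$. Rounding to $\mathcal D$ costs at most $\delta$. Passing from $U$ to $W$ costs at most $\delta$ more, by (1). ∎

## 5 Complete Decoupling

This section returns to an arbitrary planar region. The exits are first linked by small trees, which create the faces needed in Section 4. A few more states are then removed so that no connected rich set remains near a tree.

**Proof of Theorem 1:** Put $\delta=\epsilon/(8H)$ and $L=\lceil H\ln(1/\delta)\rceil$, so that $\beta^L\le\delta$. A region without exits needs only one policy, so assume that there is an exit.

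*Linking the exits.* Begin with each exit as a one-vertex tree. While the closest two trees are at distance at most $2L+1$, join them by a shortest path. Let $F$ be the vertex set of the resulting forest. Then $|F|\le d(2L+1)$, and distinct trees are at distance at least $2L+2$. The *collar* of a tree consists of the states outside $F$ that are within distance $L$ of it. Distinct collars are disjoint and nonadjacent.

For each tree $Q$, define an auxiliary problem on $G\setminus F$. Let $V_0$ denote $V_v$ for $v=0$. Each edge $j$ from $G\setminus F$ to a vertex $q\in Q$ leads to an exit of its own, with value $V_0(q)+u_j$. A transition to a vertex $q$ of another tree ends the process with payoff $V_0(q)$. The constant payoffs are absorbed into the rewards.

There are $m\le\Delta|F|$ new exits. Contracting $Q$ to a point shows that they lie on a common face, so Section 4 applies. Write $W^Q_u$ for the optimal value function of this problem. For every $Q$ and every $u'$ in the corresponding set $\mathcal D$, put an optimal policy for $W^Q_{u'}$ into $\Pi$, with arbitrary actions on $F\cap G$.

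*Choosing the checkpoints.* A collar together with its contracted tree is a planar graph of radius at most $L$. Such a graph has a tree decomposition of width $O(L)$, which can be found in polynomial time (Robertson & Seymour, 1984; Eppstein, 2000). Restrict the decomposition to the collar and root it. Then repeat the following for as long as possible.

1. Find a deepest node such that the undeleted states in the bags of its subtree contain a connected rich set.
2. Add the bag of that node to a set $M$.
3. Delete all the states in the bags of its subtree.

Only connected components need to be tested, because richness passes to supersets. The rich sets found in different rounds are disjoint. By Lemma 6 there are polynomially many rounds, each of which adds $O(L)$ states to $M$.

Every connected rich subset $X$ of the collar meets $M$. Suppose otherwise. Some state of $X$ is eventually deleted, since the procedure would not have stopped if $X$ remained intact. Consider the first round in which this happens. The set $X$ is connected and avoids the selected bag, so it lies entirely in the bags of the subtree of one child. This contradicts the choice of a deepest node.

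Carry out the procedure in every collar. Let $K$ consist of $I$ and all states of $G$ that belong to, or are adjacent to, $F\cup M$. Call each component of a collar minus $M$ a *patch*. No patch is rich. The sizes of $K$ and $\Pi$ and the running time are as claimed.

*Matching values on a patch.* Fix $v$ and a patch $X$ in the collar of $Q$. For each edge $j$ into $q\in Q$, set $u_j=V_v(q)-V_0(q)$, which lies in $[0,1]$. The functions $V_v$ and $W^Q_u$ solve the same equations on $G\setminus F$, except for the terminal values at the other trees. They therefore differ by at most $\beta^L\le\delta$ on $X$. By Lemma 6, there is a $u'\in\mathcal D$ for which the difference $w=V_v-W^Q_{u'}$ satisfies

$$|w|\le4\delta\quad\text{on }X.\tag{5}$$

For any cached policy at all, the corresponding difference also satisfies

$$|w(x)|\le\beta^{\mathrm{dist}(x,F)}\qquad(x\in G\setminus F),\tag{6}$$

since the terminal values differ by at most one.

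*Bounding the loss.* Follow a cached policy from a state $y\in G\setminus K$ until it first reaches $K$, at time $\rho$. It cannot reach $F$ before then. The policy is optimal for its own auxiliary problem, so its loss relative to $V_v$ is exactly

$$w(y)-E[\beta^\rho w(s_\rho)].$$

Call a state *remote* if its distance from $F$ is at least $L$. On a trajectory that visits a remote state by time $\rho$, we have $\rho+\mathrm{dist}(s_\rho,F)\ge L$. By (6), $\beta^\rho|w(s_\rho)|\le\delta$ on that trajectory. In particular, every cached policy loses at most $2\delta$ from a remote $y$.

Now suppose $y$ lies in a patch $X$, and use the policy from (5). Until it reaches $K$, the agent cannot enter $F\cup M$. It therefore either stays in $X$ through time $\rho$, or leaves the collar and visits a remote state. In both cases $\beta^\rho|w(s_\rho)|\le4\delta$, so the loss is at most $8\delta$.

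Finally, at a checkpoint $s$, take a primitive action that is optimal for $V_v$. There are three cases.

- If $s\in F\cup M$, every successor is in $K\cup O$, and there is no loss.
- If $s$ lies in a patch $X$, every successor is in $K\cup O$, in $X$, or remote. Continue with the policy chosen for $X$.
- If $s$ lies outside $F$ and all the collars, every successor is remote. Continue with any cached policy.

In each case the loss is at most $8\delta=\epsilon/H$. ∎

For the transfer of knowledge across problems, the important point is that the size of the region is paid for only once. When its surroundings change, it contributes the same polynomial number of states and cached policies to the new problem.

## 6 Long Horizons

Theorem 1 gives no reduction for a lattice room whose horizon exceeds its diameter. This section treats that situation with an assumption on the noise. Planarity is not required.

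Say that an MDP has *slip time* at most $C$, where $C\ge1$, if for any two possible outcomes $x,y$ of one action, some policy travels from $x$ to $y$ in at most $C$ expected steps. Consider a maze without absorbing states, in which a move succeeds with probability $0.8$ and otherwise leads to an adjacent cell or leaves the agent in place. The agent can reduce its distance to any cell by at least $0.6$ per step in expectation. Two outcomes of one move are at most two steps apart, so $C\le4$ for every arrangement of walls.

Let $G$ be a region with at least one and at most $d$ exits, where $d\ge2$. For $0<\epsilon\le1$, put

$$D=\lceil C^2\epsilon^{-2}\ln d\rceil .$$

Call a state of $G$ *deep* if no exit can be reached from it in fewer than $D$ steps. In the *restricted problem*, an agent that reaches a deep state must select a cached policy and follow it until it leaves $G$. At all other times it acts freely.

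**Theorem 3** *Suppose an MDP has rewards in $[0,1]$ and slip time at most $C$. There is a cache of at most $d(\lceil1/\epsilon\rceil+1)$ policies for $G$, depending only on $\beta$, the transition model of the MDP and the rewards inside $G$, with the following property. For all rewards in $[0,1]$ outside $G$, the optimal value of the restricted problem is within $\epsilon(3H+D)$ of $V^*$ at every state.*

**Proof:** Take the levels $0,\epsilon H,2\epsilon H,\ldots$ that are below $H$, together with $H$. For each exit $j$ and level $x$, modify the MDP by setting the rewards outside $G$ to zero and allowing the agent to stop at $j$ with payoff $x$. Let $f_{j,x}$ be the optimal value function of this problem, and cache the restriction to $G$ of a stationary optimal policy.

These functions lie in $[0,H]$. If $y$ and $y'$ are outcomes of one action, traveling from $y$ to $y'$ shows that $f_{j,x}(y)\ge f_{j,x}(y')-C$, because $(1-\beta^t)H\le t$.

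Let $W$ be the optimal value function of the restricted problem. For each exit $j$, take the least level $x_j\ge W(j)$ and define

$$g_j=f_{j,x_j}-(x_j-W(j)).$$

This is the optimal value of the modified problem when the stopping payoff is $W(j)$ and every reward is lowered by $(x_j-W(j))/H$, a number in $[0,\epsilon]$. It has four properties.

1. $g_j(j)\ge W(j)$, since stopping is allowed.
2. $g_j\le W$. The restricted agent can follow the optimal policy for $g_j$ until that policy stops at $j$, and then collect $W(j)$.
3. $g_j$ varies by at most $C$ over the outcomes of any action.
4. For $s\in G$ and every action $a$, $R(s,a)+\beta E[g_j(s')]\le g_j(s)+\epsilon$.

Run a policy $\pi^*$ that is optimal in the original MDP, starting from a deep state $s$. Let it leave $G$ at time $\rho$ through exit $\hat\jmath$, choosing $\hat\jmath$ arbitrarily if it never leaves. Put

$$B=\sum_{t<\rho}\beta^t,\qquad Z_j=\sum_{t<\rho}\beta^{t+1}\big(g_j(s_{t+1})-E[g_j(s_{t+1})\mid s_t]\big).$$

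Summing property 4 along the trajectory, and then using properties 1 and 2, gives

$$\sum_{t<\rho}\beta^tR_t+\beta^\rho W(s_\rho)\le W(s)+\epsilon B+Z_{\hat\jmath}.$$

By property 3 and Hoeffding's (1963) lemma, $E\exp(\lambda Z_j-\lambda^2C^2B/8)\le1$ for each fixed $j$ and each $\lambda>0$. Summing over $j$ and applying Jensen's inequality yields

$$E[Z_{\hat\jmath}]\le\frac{\ln d}{\lambda}+\frac{\lambda C^2}{8}E[B].$$

With $\lambda=\epsilon/C^2$, it follows that

$$E\Big[\sum_{t<\rho}\beta^tR_t+\beta^\rho W(s_\rho)\Big]\le W(s)+\tfrac98\epsilon E[B]+\epsilon D.\tag{7}$$

Divide a trajectory of $\pi^*$ into excursions of this kind and single steps from states that are not deep. The Bellman inequality for $W$ applies to the single steps without error, and (7) applies to the excursions. The discounted durations of the excursions total at most $H$. Their starting times $t_i$ are at least $D$ apart, so $\sum_i\beta^{t_i}\le1/(1-\beta^D)\le1+H/D$. Therefore

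$$V^*-W\le\tfrac98\epsilon H+\epsilon(D+H)\le\epsilon(3H+D).\qquad∎$$

Planning in the restricted problem involves only the states of $G$ that are not deep, their successors and the entrances. On a two-dimensional lattice there are $O(dD^2+|I|)$ of these. When $H\ge D$, the error is at most a fraction $4\epsilon$ of the range of values, and the size of the reduced region depends on neither the size of the room nor the discount. The idea that noisy navigation becomes nearly deterministic over long distances was used by Lane and Kaelbling (2002).

## 7 Conclusion

This paper showed that complete decoupling does not require a small fan-out. A discounted planar region can be replaced, in any context with bounded exit values, by a high-level problem whose numbers of states and cached policies are polynomial in the boundary size, the degree, the logarithm of the number of actions, the horizon and the accuracy. Non-planar regions admit no such bound. When slips can be corrected quickly and the surrounding dynamics are known, $O(d/\epsilon)$ policies serve the deep interior of a region at arbitrarily long horizons.

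The polynomial in Theorem 1 has a large degree, and the construction is not offered as a practical algorithm. It also makes no claim to find the smallest cache for a particular region. The main question left open is whether the dependence on the horizon can be removed for all planar regions, with no assumption on the noise.
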